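\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{\bf On Tempered Fisher Metrics and the Limits of\\ Chentsov's Theorem for Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vertices of a polytope define an exponential family, and with it a Fisher metric on the interior of the polytope. Mont\'ufar, Rauh and Ay showed that this metric is invariant under the embeddings induced by vertex-bijective affine maps and that it respects Cartesian products. They asked for a characterization of Chentsov type. We determine how far these two properties go. First, the families of continuous Riemannian metrics on all polytopes that have both properties are exactly the mixtures of tempered Fisher metrics. They correspond bijectively to the non-zero finite measures on the real line of inverse temperatures. Second, the same classification holds for weighted point configurations and their morphisms. In particular, the uniqueness theorem stated by those authors for weighted point configurations is false without a further hypothesis. Third, among these families, a single inequality between the lengths of two tangent vectors singles out the multiples of the Fisher metric. Every other family violates monotonicity under stochastic maps by at least a power of the number of states. Examples show that the product rule cannot be weakened to isometry of the slices, and that polytopes with arbitrarily many vertices are needed.
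\end{abstract}

\section{Introduction}

A gradient method depends on a choice of Riemannian metric, and so it is useful to know when structural requirements leave only one choice. On probability simplices they do. By Chentsov's theorem~\cite{Chentsov}, invariance under Markov maps determines the Fisher metric up to a constant. Campbell~\cite{Campbell} extended this result to positive measures, and Lebanon~\cite{Lebanon} to positive matrices. There are also versions for infinite sample spaces~\cite{AJLS,BBM} and for exponential families~\cite{Dowty}.

Mont\'ufar, Rauh and Ay~\cite{MRA} carried the Fisher metric over to arbitrary polytopes, by identifying the interior of a polytope with the exponential family on its vertices. They established two properties of this metric. An affine map that is bijective on the vertices induces an isometric embedding, and a Cartesian product of polytopes carries the product metric. They asked whether the metric has a characterization of Chentsov type. To obtain one, they passed to weighted point configurations, and stated that invariance under the morphisms of these determines the Fisher metric up to a constant~\cite[Theorem~16]{MRA}.

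In the first part of this paper, we show that neither list of properties determines the Fisher metric, and we find all other solutions. The obstruction is temperature. At a point with natural parameter $h$, the Fisher metric assigns to a direction $u$ the variance $\var_h(u)$. Multiplication of $h$ by an inverse temperature $\beta$ commutes with all the maps under consideration. Hence
\begin{equation}\label{eq:intro}
 g^{\omega}_h(u)=\int_{\R}\var_{\beta h}(u)\,\omega(d\beta)
\end{equation}
has the same invariance and product properties, for every non-zero finite measure $\omega$. Our main result, Theorem~\ref{thm:main}, is the converse: every family of continuous Riemannian metrics with these two properties is of the form~\eqref{eq:intro}. This holds for polytopes and for weighted point configurations alike. No monotonicity is assumed, and no continuity is assumed across different polytopes or different weights.

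In the second part, we determine what has to be added to the two properties. For each Markov map, we describe the measures $\omega$ for which it is an isometry. It follows that one inequality, between a tangent vector of the triangle and a tangent vector of the segment, forces a multiple of the Fisher metric on all polytopes. For all other families, we prove a polynomial lower bound on the failure of monotonicity. We also show that the metric on one polytope always determines the whole family if, and only if, that polytope is not centrally symmetric.

Several ingredients have precedents. The tempered distributions are known as escort distributions, and their Fisher geometry was studied by Abe~\cite{Abe}. On a simplex, the case $\beta=0$ is a multiple of the Aitchison metric, which Erb and Ay~\cite{ErbAy} compare with the Fisher metric. The closest uniqueness theorem is that of Dowty~\cite{Dowty}, who also uses independent copies. He assumes that the length of a tangent vector is given by one weakly continuous function of the distribution and its variation, which excludes a dependence on the reference measure. The closest analogue of~\eqref{eq:intro} that we know is the theorem of Mu, Pomatto, Strack and Tamuz~\cite{MPST}, which represents monotone additive statistics as mixtures of normalized cumulant generating functions. We do not use that theorem. Our proof extracts from the metric a consistent system of measures, and identifies it by an argument of de Finetti type, in the spirit of Diaconis and Freedman~\cite{DF}. The tool for this is P\'olya's theorem on positive polynomials, a classical route to such integral representations.

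Section~\ref{sec:prelim} introduces the notation, and Section~\ref{sec:earlier} recalls the earlier results. Section~\ref{sec:main} contains the counterexample and the classification. Section~\ref{sec:unique} gives conditions that single out the Fisher metric. Section~\ref{sec:gradient} considers conditional polytopes and gradient fields, and Section~\ref{sec:conclusions} concludes. The two longer proofs are in Appendices~\ref{app:main} and~\ref{app:single}.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a non-empty finite set. We write $\Delta_X=\conv\{e_x: x\in X\}$ for the simplex of probability distributions on $X$, and $\Delta_{m-1}$ when $X=\{1,\dots,m\}$. The relative interior of a polytope $\Pbf$ is $\Pbf^\circ$. For $h\in\R^X$ and $k\in\R^Y$, let $h\oplus k$ be the function $(x,y)\mapsto h(x)+k(y)$. Riemannian metrics are written as quadratic forms, and are only required to be continuous.

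A weighted point configuration $(A,\nu)$ consists of points $a_x\in\R^d$ and weights $\nu(x)>0$, indexed by $x\in X$. A polytope is identified with the configuration of its vertices, with all weights equal to one. For $h\in\R^X$, put
\[
 p_h(x)=\frac{\nu(x)e^{h(x)}}{\sum_{y\in X}\nu(y)e^{h(y)}},
\]
and let $\E_h$ and $\var_h$ denote expectation and variance under $p_h$.

Let $L_A\subseteq\R^X$ be the space of functions $x\mapsto\ell(a_x)$ with $\ell$ affine. The moment map $h\mapsto\sum_x p_h(x)a_x$ induces a diffeomorphism from $L_A$ modulo constants onto $(\conv A)^\circ$; see~\cite{Brown}. We use it as a coordinate system throughout. A Riemannian metric on $(\conv A)^\circ$ is then a continuous family $(g_h)_{h\in L_A}$ of positive semidefinite quadratic forms on $L_A$. Each form vanishes exactly on the constants, and $g_h$ does not change when a constant is added to $h$. The Fisher metric of $(A,\nu)$ is
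\[
 g_h(u)=\var_h(u),\qquad h,u\in L_A .
\]
For a simplex, $L_A=\R^X$. With unit weights, a point $p$ and a tangent vector $v$ at $p$ have the coordinates $h=\log p$ and $u=v/p$.

\section{The Results of Chentsov and of Mont\'ufar, Rauh and Ay}\label{sec:earlier}

Let $2\le m\le n$, and let $Q$ be an $m\times n$ row-stochastic matrix with exactly one non-zero entry in each column. The embedding $\Delta_{m-1}^\circ\to\Delta_{n-1}^\circ$, $p\mapsto pQ$, is called a Markov map.

\begin{theorem}[Chentsov~\cite{Chentsov}]
Suppose that each simplex $\Delta_{m-1}^\circ$, $m\ge2$, carries one Riemannian metric, and that all Markov maps are isometric. Then these metrics are a common multiple of the Fisher metric.
\end{theorem}

The corresponding maps for point configurations are the following.

\begin{definition}[\cite{MRA}]
A morphism $(A,\nu)\to(A',\nu')$ consists of an affine map $\phi$ and a surjection $\sigma\colon X\to X'$, such that $\phi(a_x)=a'_{\sigma(x)}$ and $\nu'$ is a constant multiple of the image of $\nu$ under $\sigma$. A morphism between polytopes is vertex-bijective if $\sigma$ is a bijection.
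\end{definition}

A morphism induces an embedding $(\conv A')^\circ\to(\conv A)^\circ$, which is denoted $\phi^{-1}$ in~\cite{MRA}. On the exponential families, this embedding distributes the mass of each $y\in X'$ over $\sigma^{-1}(y)$ in proportion to $\nu$. In our coordinates it is therefore the linear map $h\mapsto h\circ\sigma$. It is isometric if and only if
\begin{equation}\tag{M}\label{eq:M}
 g^{A,\nu}_{h\circ\sigma}(u\circ\sigma)=g^{A',\nu'}_h(u)\qquad\text{for all }h,u\in L_{A'}.
\end{equation}

The product of $(A,\nu)$ and $(A',\nu')$ has the points $(a_x,a'_y)$ and the weights $\nu(x)\nu'(y)$. Since $p_{h\oplus k}=p_h\otimes p_k$, it carries the product metric if and only if
\begin{equation}\tag{P}\label{eq:P}
 g_{h\oplus k}(u\oplus v)=g_h(u)+g_k(v)\qquad\text{for all }h,u\in L_A,\ k,v\in L_{A'}.
\end{equation}

It is shown in~\cite[Sections~5.2 and~5.3]{MRA} that the Fisher metric satisfies \eqref{eq:M} for all morphisms and \eqref{eq:P} for all polytopes. The second part of~\cite[Theorem~16]{MRA} asserts a converse. It says that if each weighted point configuration carries a Riemannian metric and \eqref{eq:M} holds for all morphisms, then these metrics are a common multiple of the Fisher metric.

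\section{Invariance Characterization by Tempered Fisher Metrics}\label{sec:main}

\subsection{Tempered Fisher Metrics}

\begin{definition}
A natural family on polytopes assigns a Riemannian metric to the relative interior of every polytope, such that \eqref{eq:M} holds for all vertex-bijective morphisms and \eqref{eq:P} holds for all products. A natural family on weighted point configurations assigns a metric to every $(A,\nu)$, such that \eqref{eq:M} holds for all morphisms and \eqref{eq:P} holds for all products.
\end{definition}

A family of the second kind restricts to one of the first kind. For a finite Borel measure $\omega$ on $\R$, define $g^\omega$ by Equation~\eqref{eq:intro}. The point mass $\omega=\delta_\beta$ gives the tempered Fisher metric $\var_{\beta h}(u)$, and $\delta_1$ gives the Fisher metric.

\begin{proposition}\label{prop:examples}
For every non-zero finite Borel measure $\omega$ on $\R$, the metrics $g^\omega$ form a natural family on weighted point configurations.
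\end{proposition}

\begin{proof}
The integrand is at most $\max_x u(x)^2$, so $g^\omega$ is finite and continuous. The integrand is positive unless $u$ is constant. For a morphism, the image of $p_{\beta(h\circ\sigma)}$ under $\sigma$ is $p_{\beta h}$, which gives \eqref{eq:M}. The identity $p_{\beta(h\oplus k)}=p_{\beta h}\otimes p_{\beta k}$ gives \eqref{eq:P}.
\end{proof}

On the segment $[0,1]$, with its affine coordinate $x$, we have
\begin{equation}\label{eq:segment}
 g^{\delta_\beta}=\frac{\big(x(1-x)\big)^{\beta-2}}{\big(x^\beta+(1-x)^\beta\big)^2}\,dx^2 .
\end{equation}
For $\beta=2$ this is bounded, whereas the Fisher metric $dx^2/(x(1-x))$ is not. For $\beta=0$, it gives the segment infinite length, whereas the Fisher length is $\pi$. Both of these families are real analytic.

\begin{corollary}
The uniqueness statement of~\cite[Theorem~16]{MRA} is false as stated. It remains false if the product rule \eqref{eq:P} is added to its hypotheses.
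\end{corollary}

The gap in its proof is the following. A Markov map $Q$ is induced by a morphism in which the smaller simplex has unit weights and the larger simplex is weighted by the non-zero entries of $Q$. Condition \eqref{eq:M} thus compares metrics that belong to different weight functions, while Chentsov's theorem needs one metric on each simplex. The argument of~\cite{MRA} is valid under the additional hypothesis that the metric on a simplex does not depend on the weights.

\subsection{Invariance Characterization}

The examples above exhaust the possibilities, even if only polytopes and vertex-bijective maps are considered.

\begin{theorem}\label{thm:main}\mbox{}
\begin{itemize}
\item Every natural family on polytopes is equal to $g^\omega$ for exactly one non-zero finite Borel measure $\omega$ on $\R$.
\item The same holds for every natural family on weighted point configurations.
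\item The metrics of the family $g^\omega$ are all of class $C^\infty$ if and only if $\omega$ has finite moments of all orders.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Together with Proposition~\ref{prop:examples}, the theorem shows that every natural family on polytopes extends uniquely to a natural family on weighted point configurations. In the presence of the product rule, passing to weights therefore excludes no metric at all. The natural families form an infinite-dimensional convex cone, whose extreme rays are spanned by the tempered Fisher metrics.

\section{Conditions That Single Out the Fisher Metric}\label{sec:unique}

In this section, simplices and other polytopes carry unit weights. By Theorem~\ref{thm:main}, the conclusions about $\omega$ apply to both kinds of natural families.

\subsection{Markov Maps}

For the matrix $Q$ of a Markov map, define
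\[
 s_j(\beta)=\sum_{i:\,Q_{ji}>0}Q_{ji}^{\,\beta},\qquad
 T(Q)=\{\beta\in\R: s_1(\beta)=\dots=s_m(\beta)\}.
\]
The set $T(Q)$ contains $1$. It is all of $\R$ if the rows of $Q$ are permutations of each other. Otherwise it is finite, because a non-zero real exponential sum has finitely many real zeros.

\begin{theorem}\label{thm:markov}
For a natural family $g^\omega$ and a Markov map $Q$, the following are equivalent:
\begin{itemize}
\item[(a)] $Q$ is an isometric embedding;
\item[(b)] $Q$ shortens no tangent vector at the barycenter of $\Delta_{m-1}$;
\item[(c)] $\omega$ is concentrated on $T(Q)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\sigma(i)$ be the row of the non-zero entry in column $i$, and put $\kappa(i)=\log Q_{\sigma(i)i}$. In coordinates, the map is $h\mapsto h\circ\sigma+\kappa$, with differential $u\mapsto u\circ\sigma$. The image of $p_{\beta(h\circ\sigma+\kappa)}$ under $\sigma$ is proportional to $j\mapsto s_j(\beta)e^{\beta h(j)}$. For $\beta\in T(Q)$, this is $p_{\beta h}$. Hence (c) implies (a), which implies (b).

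Assume (b), and put $r_j=s_j/(s_1+\dots+s_m)$. Summing the inequality in (b) over the indicator functions $u=1_j$, at $h=0$, gives
\[
 \int\Big(1-\sum_j r_j(\beta)^2\Big)\,\omega(d\beta)\ \ge\ \Big(1-\frac1m\Big)\,\omega(\R).
\]
We always have $\sum_j r_j(\beta)^2\ge 1/m$, with equality exactly for $\beta\in T(Q)$. This proves (c).
\end{proof}

For $Q=\left(\begin{smallmatrix}1&0&0\\0&1/2&1/2\end{smallmatrix}\right)$, we have $s_1=1$ and $s_2=2^{1-\beta}$, so that $T(Q)=\{1\}$. The tangent spaces of $\Delta_1$ are one-dimensional, and so we obtain a characterization of Chentsov type.

\begin{corollary}\label{cor:one}
A natural family $g$ is a multiple of the Fisher metric if and only if, in the affine coordinates of the simplices,
\begin{equation}\label{eq:one}
 g^{\Delta_2}_{(\frac12,\frac14,\frac14)}\big(\tfrac12,-\tfrac14,-\tfrac14\big)\ \ge\
 g^{\Delta_1}_{(\frac12,\frac12)}\big(\tfrac12,-\tfrac12\big).
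\end{equation}
\end{corollary}

Inequality~\eqref{eq:one} is a single instance of monotonicity. It says that merging the last two states does not lengthen one particular vector. The next result shows that the other natural families are not even approximately monotone. Let $S_n\colon\Delta_2\to\Delta_{n+1}$ be the Markov map that splits the third state into $n$ equal parts, and let $R_n$ be the stochastic map that merges these parts again.

\begin{theorem}\label{thm:lower}
Let $g^\omega$ be a natural family that is not a multiple of the Fisher metric. Then there are $C,\gamma>0$, depending on $\omega$, such that for every $n\ge1$ one of the maps $S_n$, $R_n$ multiplies the squared length of some non-zero tangent vector by at least $Cn^\gamma$.
\end{theorem}

\begin{proof}
Put $c=\omega(\R)$. At the point of $\Delta_2$ proportional to $(1,1,n^a)$, take the tangent vector with coordinate $u=(1,-1,0)$. Its squared length and that of its image under $S_n$ are
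\[
 I=\int\frac{2}{2+n^{a\beta}}\,\omega(d\beta),\qquad
 J=\int\frac{2}{2+n^{1-(1-a)\beta}}\,\omega(d\beta).
\]
Suppose first that $c'=\omega((-\infty,b])>0$ for some $b\in(0,1)$. For $a=1$, we get $I\ge\frac23c'n^{-b}$ and $J\le 2c/n$. So $R_n$ expands by the factor $I/J\ge\frac{c'}{3c}n^{1-b}$.

Otherwise, $\omega$ is concentrated on $[1,\infty)$, and $c'=\omega([b,\infty))>0$ for some $b>1$. For $a=1-1/b$, we get $I\le 2cn^{-a}$ and $J\ge\frac23c'$. So $S_n$ expands by the factor $J/I\ge\frac{c'}{3c}n^{1-1/b}$.
\end{proof}

\subsection{Normalization on a Single Polytope}

Another way to remove the ambiguity is to prescribe the metric on one polytope. Let $\check\omega$ be the image of $\omega$ under $\beta\mapsto-\beta$. In the next statement, we also allow signed measures in Equation~\eqref{eq:intro}.

\begin{theorem}\label{thm:single}
Let $\Pbf$ be a polytope of positive dimension, and let $\omega,\omega'$ be finite signed Borel measures on $\R$.
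\begin{itemize}
\item If $\Pbf$ is not centrally symmetric, then $g^\omega=g^{\omega'}$ on $\Pbf^\circ$ if and only if $\omega=\omega'$.
\item If $\Pbf$ is centrally symmetric, then $g^\omega=g^{\omega'}$ on $\Pbf^\circ$ if and only if $\omega+\check\omega=\omega'+\check\omega'$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:single}. Thus a natural family that is the Fisher metric on a triangle is the Fisher metric everywhere. In contrast, the family $g^{\delta_{-1}}$ agrees with the Fisher metric on every centrally symmetric polytope and on no other polytope.

\subsection{Sharpness of the Hypotheses}

One might hope to replace the product rule by a pure invariance condition, namely that all slices $\Pbf\to\Pbf\times\{z\}$ are isometric. This is the case $v=0$ of~\eqref{eq:P}, and it is not enough.

\begin{example}
The metrics
\[
 g_h(u)=\var_h(u)+(\E_hu-\E_0u)^2
\]
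satisfy \eqref{eq:M} for all morphisms, and \eqref{eq:P} whenever $v=0$. They satisfy~\eqref{eq:one}, because the second term vanishes at $h=0$. They agree with the Fisher metric at $h=0$, but not at non-constant $h$ in the direction $u=h$. By Corollary~\ref{cor:one}, they are not of the form $g^\omega$.
\end{example}

One might also hope to use only polytopes with boundedly many vertices. This fails for every bound.

\begin{example}
Fix $N\ge3$, and consider the polytopes with at most $N$ vertices. Put
\[
 g_h(u)=\var_h(u)+\tfrac1N\big(\var_0(u)-\var_{2h}(u)\big).
\]
We have $p_{2h}=p_h^2/\sum_xp_h(x)^2\le Np_h$. Since the variance is the least mean square deviation from a constant, $\var_{2h}\le N\var_h$. Hence $g_h\ge\frac1N\var_0$, and $g$ is a Riemannian metric. It satisfies \eqref{eq:M} and \eqref{eq:P} within this class of polytopes. It satisfies~\eqref{eq:one} with equality, because $\beta=0$ and $\beta=2$ both give $8/9$ on the left and $1$ on the right. However, by Theorem~\ref{thm:single}, there is no polytope of positive dimension on which it equals $g^\omega$ for a positive measure $\omega$.
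\end{example}

\section{Conditional Polytopes and Gradient Fields}\label{sec:gradient}

The polytope $\Delta_{m-1}^k$ of $k\times m$ stochastic matrices is a product of simplices. Let $K_a^{(\beta)}$ be the distribution proportional to $(K_{ab}^\beta)_b$. By Theorem~\ref{thm:main}, the metrics that natural families induce on this polytope are exactly
\[
 g^\omega_K(V)=\sum_{a=1}^k\int\var_{K_a^{(\beta)}}\big(V_a/K_a\big)\,\omega(d\beta),
\]
where $V_a/K_a$ is the entrywise quotient of the $a$-th rows. By Theorem~\ref{thm:single}, this metric determines $\omega$ if $m\ge3$. For $m=2$, it determines only $\omega+\check\omega$.

The choice of $\omega$ changes the behavior of gradient flows qualitatively. Consider the mean fitness $F(x)=x$ on the segment, with the metric $g^{\delta_\beta}$ for $\beta\ge0$. By Equation~\eqref{eq:segment}, the gradient flow is
\[
 \dot x=\big(x^\beta+(1-x)^\beta\big)^2\big(x(1-x)\big)^{2-\beta}.
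\]
Near the optimum, the error $1-x$ decreases at a speed comparable to $(1-x)^{2-\beta}$. For $\beta=1$, this is the replicator equation, and the error decays exponentially. For $0\le\beta<1$, the error is of order $t^{-1/(1-\beta)}$. For $\beta>1$, the optimum is reached in finite time.

\section{Conclusions}\label{sec:conclusions}

Invariance under morphisms and the product rule determine the Fisher metric of polytopes exactly up to a mixture of temperatures. The morphisms of~\cite{MRA} cannot do better, with or without weights, because they commute with rescaling the natural parameters. To fix the temperature, one needs a condition that does not commute with this rescaling. Inequality~\eqref{eq:one} is such a condition, and it completes the two properties to a characterization of the Fisher metric on all polytopes.

Our proof relies on the positivity of the metric. We have not treated affine connections or higher-order tensors, for which this positivity is not available.

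\appendix
\section*{Appendix}
\renewcommand\thesubsection{\Alph{subsection}}

\subsection{Proof of the Invariance Characterization}\label{app:main}

We prove the first two statements of Theorem~\ref{thm:main} together. Fix a natural family $g$. In the polytope case, all weights below are equal to one. In the weighted case they are arbitrary, unless specified.

For a weighted set $(X,\nu)$ and $h\in\R^X$, let $q_h$ be the quadratic form that $g$ assigns to the weighted simplex $(\Delta_X,\nu)$ at $h$. For any configuration $(A,\nu)$ indexed by $X$, the map $e_x\mapsto a_x$ is a morphism $(\Delta_X,\nu)\to(A,\nu)$. It is vertex-bijective in the polytope case. By \eqref{eq:M}, the form $g^{A,\nu}_h$ is the restriction of $q_h$ to $L_A$, so it suffices to determine $q$. We use two properties.
\begin{itemize}
\item[(Q1)] If $\sigma$ is a weight-preserving bijection, then $q_{h\circ\sigma}(u\circ\sigma)=q_h(u)$.
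\item[(Q2)] On $X\times Y$, with the product weights, $q_{h\oplus k}(u\oplus v)=q_h(u)+q_k(v)$.
\end{itemize}
The first is a case of \eqref{eq:M}. The second follows from \eqref{eq:P}, since the metric on $\Delta_X\times\Delta_Y$ is the restriction of the one on $\Delta_{X\times Y}$.

\medskip\noindent\emph{Step 1: Measures defined by the metric.}
Let $S=\{+1,-1\}$ carry unit weights, let $\eps$ be the identity function on $S$, and put $c=q_0(\eps)>0$. For $f\in\R^X$, write $f\eps$ for the function $(x,s)\mapsto f(x)s$ on $X\times S$. Define
\[
 w_h(x)=q_{h\oplus0}(1_x\eps)\ge0 .
\]
Exchanging $(x,+1)$ and $(x,-1)$ preserves the weights and the function $h\oplus0$. It changes the sign of $1_x\eps$ and fixes $1_y\eps$ for $y\ne x$. By (Q1), these functions are pairwise orthogonal, and therefore
\begin{equation}\label{eq:diag}
 q_{h\oplus0}(f\eps)=\sum_x w_h(x)f(x)^2 .
\end{equation}

\begin{lemma}\label{lem:w}
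The measures $w_h$ have the following properties.
\begin{itemize}
\item[(i)] The total mass of $w_h$ is $c$.
\item[(ii)] The marginals of $w_{h\oplus k}$ are $w_h$ and $w_k$.
\item[(iii)] If $h(x)=h(y)$, then $w_h(x)/\nu(x)=w_h(y)/\nu(y)$.
\item[(iv)] For all $u\in\R^X$, we have $q_h(u)=\frac12\sum_{x,y}w_{h\oplus h}(x,y)\,(u(x)-u(y))^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take $f=1$ in~\eqref{eq:diag}. Then $f\eps=0\oplus\eps$, and (Q2) gives the value $c$.

(ii) By~\eqref{eq:diag}, the sum $\sum_yw_{h\oplus k}(x,y)$ is the value of $q_{h\oplus k\oplus0}$ on $1_{\{x\}\times Y}\,\eps$. Regroup $X\times Y\times S$ as $(X\times S)\times Y$. The function becomes $(1_x\eps)\oplus0$, and (Q1) and (Q2) give the value $w_h(x)$. The other marginal is treated in the same way.

(iii) If $\nu(x)=\nu(y)$, apply (Q1) to the transposition of $x$ and $y$. This settles the polytope case.

In the weighted case, let $\sigma\colon\tilde X\to X$ be a surjection that carries weights $\tilde\nu$ to $\nu$. Then $\sigma\times\mathrm{id}_S$ defines a morphism of weighted simplices. By \eqref{eq:M} and~\eqref{eq:diag}, the image of $w_{h\circ\sigma}$ under $\sigma$ is $w_h$. Now let $x\ne y$. Split $x$ into $r$ points of weight $\nu(x)/r$. Split $y$ into $r'=\lfloor r\nu(y)/\nu(x)\rfloor$ points of that same weight and at most one further point. By the case of equal weights, these $r+r'$ points have the same mass under $w_{h\circ\sigma}$. Hence $w_h(y)\ge(r'/r)\,w_h(x)$. Let $r\to\infty$, and then exchange the roles of $x$ and $y$.

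(iv) Put $D=u\oplus(-u)$ on $X\times X$. By (Q2),
\[
 2q_h(u)=q_{h\oplus h}(D)=q_{h\oplus h\oplus0}(D\oplus0).
\]
Consider the permutation of $X\times X\times S$ that fixes each $(x,y,+1)$ and sends $(x,y,-1)$ to $(y,x,-1)$. It preserves the weights and the function $h\oplus h\oplus0$. Since $D(y,x)=-D(x,y)$, it turns $D\oplus0$ into $D\eps$. The claim follows from (Q1) and~\eqref{eq:diag}.
\end{proof}

\noindent\emph{Step 2: Positivity.}
For $h,f\in\R^X$, define $M_{h,f}(\beta)=\E_{\beta h}f$. This function extends continuously to $\overline\R=[-\infty,+\infty]$. We use the one-variable case of P\'olya's theorem~\cite[Theorem~56]{HLP}: if a real polynomial $F$ is strictly positive on $[0,\infty)$, then $(1+z)^nF(z)$ has non-negative coefficients for all sufficiently large $n$.

\begin{lemma}\label{lem:pos}
If $h$ takes rational values and $M_{h,f}\ge0$ on $\R$, then $\sum_xw_h(x)f(x)\ge0$.
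\end{lemma}

\begin{proof}
After adding an arbitrarily small positive constant to $f$, we may assume that $M_{h,f}>0$ on $\overline\R$. Write $h(x)=\min h+j(x)/N$, with integers $N\ge1$ and $j(x)\ge0$, and put
\[
 F(z)=\sum_x\nu(x)f(x)z^{j(x)} .
\]
For $z=e^{\beta/N}$, the value $F(z)$ is a positive multiple of $M_{h,f}(\beta)$. This includes $z=0$ and $\beta=-\infty$. So there is an $n\ge1$ such that $(1+z)^nF(z)=\sum_ib_iz^i$ with all $b_i\ge0$.

Let $Y=\{0,1\}^n$ carry unit weights, let $|y|$ be the number of ones in $y$, and put $k(y)=|y|/N$. The sets $B_i=\{(x,y):j(x)+|y|=i\}$ are the level sets of $h\oplus k$, and
\[
 b_i=\sum_{(x,y)\in B_i}\nu(x)f(x).
\]
By Lemma~\ref{lem:w}(iii), there are numbers $c_i\ge0$ with $w_{h\oplus k}(x,y)=c_i\nu(x)$ on $B_i$. By Lemma~\ref{lem:w}(ii),
\[
 \sum_xw_h(x)f(x)=\sum_{x,y}w_{h\oplus k}(x,y)f(x)=\sum_ic_ib_i\ge0.\qedhere
\]
\end{proof}

\noindent\emph{Step 3: The integral representation.}
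Let $\mathcal V\subseteq C(\overline\R)$ be the set of all functions $M_{h,f}$, where $(X,\nu)$ and $f$ vary and $h$ takes rational values. It contains the constants. It is a linear subspace, because $M_{h,f}+M_{k,f'}=M_{h\oplus k,f\oplus f'}$. Define
\[
 \Lambda(M_{h,f})=\sum_xw_h(x)f(x).
\]
To see that $\Lambda$ is well defined, suppose that $M_{h,f}=M_{k,f'}$. Apply Lemma~\ref{lem:pos} to $h\oplus k$ and the two functions $\pm(f\oplus(-f'))$. By Lemma~\ref{lem:w}(ii), the two candidate values of $\Lambda$ agree.

The functional $\Lambda$ is linear by Lemma~\ref{lem:w}(ii) and positive by Lemma~\ref{lem:pos}. Also, $\Lambda(1)=c$, so that $\Lambda$ has norm $c$. By the Hahn--Banach theorem, it extends to $C(\overline\R)$ with the same norm. The extension attains its norm at the constant function $1$, and hence is positive. By the Riesz representation theorem, it is integration against a positive measure $\omega$ on $\overline\R$ of total mass $c$.

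For $f(x,y)=\frac12(u(x)-u(y))^2$, we have $M_{h\oplus h,f}(\beta)=\var_{\beta h}(u)$. So Lemma~\ref{lem:w}(iv) gives
\begin{equation}\label{eq:rep}
 q_h(u)=\int_{\overline\R}\var_{\beta h}(u)\,\omega(d\beta)\qquad\text{for all rational-valued }h,
\end{equation}
where the integrand is defined at $\pm\infty$ by continuity.

\medskip\noindent\emph{Step 4: There is no mass at infinity.}
Take $X=\{0,1\}$ with unit weights, $u=1_{\{1\}}$ and $h=tu$. For finite $\beta$, we have
\[
 \var_{\beta h}(u)=\psi(\beta t),\qquad \psi(s)=\frac{1}{4\cosh^2(s/2)} .
\]
At $\beta=\pm\infty$, the integrand in~\eqref{eq:rep} is $0$ if $t\ne0$, and it is $1/4$ if $t=0$. Let $t\to0$ through non-zero rationals. The right-hand side of~\eqref{eq:rep} tends to $\omega(\R)/4$. By continuity of the metric, the left-hand side tends to $q_0(u)=\omega(\overline\R)/4$. Hence $\omega$ is concentrated on $\R$.

Both sides of~\eqref{eq:rep} are now continuous in $h$, and so the equation holds for all $h$. This proves $g=g^\omega$.

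\medskip\noindent\emph{Step 5: Uniqueness.}
For the family $g^\omega$, the definition of $w_h$ gives $w_h(x)=\int p_{\beta h}(x)\,\omega(d\beta)$. Take $X=\{0,1\}^n$ with unit weights, $h(y)=|y|$ and $x=(1,\dots,1)$. We see that the family determines all moments of the image of $\omega$ under the injection $\beta\mapsto e^\beta/(1+e^\beta)$. A finite measure on $[0,1]$ is determined by its moments, so $\omega$ is unique.

\medskip\noindent\emph{Step 6: Smoothness.}
Each derivative of order $r$ of $h\mapsto\var_{\beta h}(u)$ is $\beta^r$ times a joint cumulant of $u$ and the directions of differentiation. These cumulants are bounded uniformly in $\beta$ and $h$. So if $\omega$ has finite moments of all orders, we may differentiate under the integral, and $g^\omega$ is smooth.

Conversely, if $g^\omega$ is smooth on the segment, then $t\mapsto\int\psi(\beta t)\,\omega(d\beta)$ is smooth. The logistic density $\psi$ has the Fourier representation
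\[
 \psi(s)=\int_\R e^{isy}\rho(y)\,dy,\qquad \rho(y)=\frac{y}{2\sinh\pi y}>0 .
\]
Hence our function of $t$ is the Fourier transform of the image of $\omega(d\beta)\rho(y)\,dy$ under $(\beta,y)\mapsto\beta y$. A finite positive measure with a smooth Fourier transform has finite moments of all orders. Its moment of order $2r$ is $\int\beta^{2r}\omega(d\beta)\cdot\int y^{2r}\rho(y)\,dy$, so all moments of $\omega$ are finite. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of the Single Polytope Theorem}\label{app:single}

We prove Theorem~\ref{thm:single}. Place the barycenter of the vertices $a_x$ of $\Pbf$ at the origin.

Suppose that $\Pbf$ is centrally symmetric. The map $a\mapsto-a$ permutes the vertices and changes the sign of every linear function. Therefore $\var_{-h}(u)=\var_h(u)$ for $h,u\in L_{\Pbf}$, and the metric $g^\omega$ on $\Pbf^\circ$ depends only on $\omega+\check\omega$. This proves the sufficiency of the stated conditions.

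For necessity, let $\Pbf$ be arbitrary, assume that $g^\omega=g^{\omega'}$ on $\Pbf^\circ$, and put $\xi=\omega-\omega'$. Choose $\theta$ such that $h(x)=\langle\theta,a_x\rangle$ is not constant, and set
\[
 K(t)=\log\sum_xe^{th(x)},\qquad v(t)=K''(t)=\var_{th}(h)>0 .
\]
The functions $v$ and $v'$ are the second and third central moments of $h$ under $p_{th}$. Both decay exponentially as $t\to\pm\infty$. Comparing the metrics at the point $th$, in the direction $h$, gives
\begin{equation}\label{eq:conv}
 \int v(\beta t)\,\xi(d\beta)=0\qquad\text{for all }t\in\R .
\end{equation}
Letting $t\to\infty$ shows that $\xi(\{0\})=0$.

Let $\xi_\pm$ be the restriction of $\xi\pm\check\xi$ to $(0,\infty)$, and put $v_\pm(t)=v(t)\pm v(-t)$. Adding and subtracting Equation~\eqref{eq:conv} at $t$ and at $-t$, we obtain
\[
 \int_0^\infty v_\pm(\beta t)\,\xi_\pm(d\beta)=0 .
\]
Let $\eta_\pm$ be the image of $\xi_\pm$ under the logarithm, and put $\varphi_\pm(r)=\frac{d}{dr}v_\pm(e^r)$. Then $\varphi_\pm(r)=O(e^{-|r|})$. Substituting $t=e^r$ and differentiating under the integral gives
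\[
 \int\varphi_\pm(r+s)\,\eta_\pm(ds)=0\qquad\text{for all }r\in\R .
\]
Taking Fourier transforms, we find $\widehat\varphi_\pm(y)\,\widehat\eta_\pm(-y)=0$ for all real $y$. The function $\widehat\varphi_\pm$ is analytic in a strip around the real axis. If $\varphi_\pm$ is not identically zero, the real zeros of $\widehat\varphi_\pm$ are isolated. The continuous function $\widehat\eta_\pm$ then vanishes, and so $\xi_\pm=0$. Moreover, $v_\pm$ tends to zero at infinity, so $\varphi_\pm$ vanishes identically only if $v_\pm$ does.

Since $v_+>0$, we always have $\xi_+=0$. Together with $\xi(\{0\})=0$, this says that $\omega+\check\omega=\omega'+\check\omega'$. If $v_-\not\equiv0$ for some $\theta$, then also $\xi_-=0$, and hence $\omega=\omega'$.

It remains to consider the case that $v_-\equiv0$ for every $\theta$. Then the odd function $K(t)-K(-t)$ is linear. Its slope $2K'(0)$ is zero, because the vertices have barycenter zero. So $\theta\mapsto\sum_xe^{\langle\theta,a_x\rangle}$ is an even function. By the linear independence of exponential functions, the vertex set is invariant under $a\mapsto-a$, and $\Pbf$ is centrally symmetric.\qed

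\end{document}
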